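\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem,mdframed}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=definition]{assumption}
\declaretheorem[sibling=theorem,style=definition]{protocol}
\declaretheorem[sibling=theorem,style=definition]{remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bfmu}{\boldsymbol{\mu}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rbar}{\overline{R}}
\newcommand{\adopt}{\ensuremath{\beta}\textnormal{-\textsf{adopt}}}

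\title{A Short Proof of Constant Regret and Fast Consensus\\
for Adoption Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The main result of Lazarsfeld and Alistarh on cooperative bandits in the
GOSSIP model concerns $n$ agents, $m$ actions, and rewards in $[0,\sigma]$.
It asserts that some memoryless and time-independent protocol has, with high
probability, regret $O(\sigma\log m+\log^3 n)$ over every horizon, and brings
all agents to the best action within $O(\sqrt n\log n)$ rounds. We prove this
in about a page, and improve both bounds to $O(\log^2 n)$. The proof shows
that a single quantity, the odds against the best action, contracts in
expectation.

We use their $\beta$-adopt protocol with step size $\beta=1/(\sigma\log n)$.
The step size has to change: with the value $\min(1/4,1/\sigma)$ that appears
in their formal statements, both guarantees are false, already for two
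Bernoulli actions. Our proof also applies to that value under a moment
condition, and for two actions this condition describes exactly the instances
on which their regret bound is true.
\end{abstract}

\section{Introduction}

A population can solve a bandit problem by imitation. In each round every
agent looks at one random peer, and copies that peer's action with probability
proportional to the reward it just earned. Nobody keeps statistics, but good
actions tend to spread. Lazarsfeld and Alistarh~\cite{LA} studied this rule
under the name \adopt. They used it to argue that a protocol without memory
can combine regret independent of the horizon with fast agreement on the best
action.

Their analysis has many parts. It bounds the regret of an
infinite-population multiplicative weights process, couples that process to
the agents, and restarts the coupling over a sequence of epochs. It then
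treats three phases separately, using concentration inequalities and a
variable drift theorem. In this paper we replace all of these parts by one
supermartingale, and we correct the step size. We first recall the model.

\subsection{Problem Setting}
\label{sec:setting}

There are $n$ agents and $m\ge2$ actions, and the communication graph is
complete with self-loops. Round $t=0,1,\dots$ has three steps:
\begin{enumerate}[label=(\roman*),itemsep=0em]
\item Each agent plays an action. We write $p^t_j$ for the fraction playing
  $j$, and start from $\p^0=(1/m,\dots,1/m)$.
\item A reward vector $\g^t\in[0,\sigma]^m$ is drawn, where $\sigma\ge1$. All
  agents playing $j$ see the \emph{same} reward $g^t_j$.
\item Each agent independently samples a uniformly random agent, and learns
  that agent's action and reward.
\end{enumerate}
A protocol is \emph{memoryless and time-independent} if each agent picks its
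next action by one fixed randomized rule, applied to the two actions and two
rewards that it saw in the current round.

\begin{assumption}[Stationary Rewards]
  The vector $\g^t$ is independent of the past, and has the same law in every
  round. Its mean $\bfmu$ satisfies
  $1\ge\mu_1>\mu_2\ge\dots\ge\mu_m\ge0$. We put $\Delta:=\mu_1-\mu_2$.
\end{assumption}

\begin{definition}[Regret and Consensus]
  The population-level regret is
  $R(T):=\max_j\sum_{t=1}^T\E[g^t_j-\langle\p^t,\g^t\rangle]$. For stationary
  rewards it is the expectation of the \emph{regret of the run},
  \[
    \Rbar(T):=\sum_{t=1}^T\big(\mu_1-\langle\p^t,\bfmu\rangle\big).
  \]
  The \emph{consensus time} is the first round from which $p^t_1=1$ holds
  forever.
\end{definition}

Since $R(T)$ is a number, we state high-probability regret bounds for
$\Rbar(T)$. Remark~\ref{rem:reading} shows that our bounds also hold in the
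sense used in the proofs of~\cite{LA}. As there, $\sigma$ and $\Delta$ count
as constants in asymptotic statements, and \emph{with high probability} means
with probability $1-n^{-\Omega(1)}$.

\paragraph{The statement to be proved}
The main result of~\cite[Sections 1.2 and 2.3]{LA} is the following.
\begin{quote}
  $(\star)$ \emph{Some memoryless and time-independent protocol has these
  guarantees for stationary rewards, $m=o(\log^{1.5}n)$, and large $n$. With
  high probability its regret is $O(\sigma\log m+\log^3n)$, whatever the
  horizon. With probability $1-O(1/\sqrt n)$ its consensus time is at most
  $2\sqrt n\log n$.}
\end{quote}
The formal theorems of~\cite{LA} name the protocol as \adopt{} with
$\beta=\min(1/4,1/\sigma)$.

\subsection{Our Contributions}

We prove $(\star)$ in full, with stronger bounds and for more actions.

\begin{mdframed}
  \textbf{Main Result (Informal; see Theorem~\ref{thm:main}):}
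  \emph{Let $m\le\sqrt n/\log n$, and run \adopt{} with
  $\beta=1/(\sigma\log n)$ on stationary rewards. With probability
  $1-O(1/\sqrt n)$:}
  \begin{itemize}[topsep=0.3em,itemsep=0em,leftmargin=1.5em]
  \item \textbf{Constant regret}: \emph{$\Rbar(T)=O(\log^2n)$ for all $T$ at
    once.}
  \item \textbf{Fast consensus}: \emph{the consensus time is $O(\log^2n)$.}
  \end{itemize}
\end{mdframed}

We do not prove the formal theorems of~\cite{LA} with their original step
size on all instances, because in that form they are false. The situation is
as follows.
\begin{itemize}[leftmargin=1.5em]
\item Take two independent Bernoulli actions with means $0.505$ and $0.5$,
  and let $\beta=1/4$. For every even $n$, the best action dies out with
  probability at least $1/4$, and $R(T)\ge T/800$
  (Proposition~\ref{prop:counter}). Every constant step size fails on some
  instance in this way.
\item Hence $\beta$ must depend on $n$ or on the instance, and either
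  dependence is enough. The choice $1/(\sigma\log n)$ requires knowing $n$,
  but nothing about the means. Any constant $\beta\le\Delta/(8\sigma)$ works
  without knowing $n$, and improves both bounds to $O(\log n)$.
\item The same proof covers every step size, including the original one,
  under a moment condition on the rewards (Theorem~\ref{thm:general}). For two
  actions it recovers the regret theorem of~\cite{LA} on every instance where
  that theorem holds (Corollary~\ref{cor:exact}).
\end{itemize}
Our first lemma also gives a short proof of the adversarial regret bound
of~\cite{LA}, which needs no correction (Theorem~\ref{thm:adv}).

\paragraph{Summary of techniques}
If $X$ agents play the best action, the odds against it are $(n-X)/X$. We add
one to the denominator. Given the rewards, the AM--GM inequality then bounds
the expected value of these shifted odds in the next round by the odds that an
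infinite population would have. So the entire effect of the finite population
is the cost of undoing the shift, a factor $1+1/X$ per round. Averaging over
the rewards contracts the odds, and Markov's inequality bounds the consensus
time. The regret bound follows because no regret accrues after consensus.

\paragraph{Structure of paper}
Section~\ref{sec:overview} states the results, and
Section~\ref{sec:discussion} lists open problems. The complete proof of
$(\star)$ is in Section~\ref{sec:proof}, and it uses no result of~\cite{LA}.
Sections~\ref{sec:lower} and~\ref{sec:adv}, which that proof does not need,
treat large step sizes and adversarial rewards.

\subsection{Other Related Work}

\paragraph{Opinion dynamics and social learning}
Celis, Krafft and Vishnoi~\cite{CKV} analyzed a related dynamics by coupling
it to an infinite population over epochs, and~\cite{LA} builds on their
approach. With deterministic rewards, \adopt{} is a biased voter model, of the
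kind studied by Berenbrink et al.~\cite{BGKM}. We are not aware of a later
proof or correction of $(\star)$.

\paragraph{Inverse-probability potentials}
The closest precedent for our potential is in the work of Denisov and
Walton~\cite{DW}. For a single-agent policy gradient method, they build a
supermartingale from the reciprocal of the best arm's probability, with a
learning rate below a gap-dependent threshold. Baudry et al.~\cite{Baudry}
show that such a threshold is necessary for the stochastic gradient bandit,
and Lattimore~\cite{Lattimore} uses a learning rate that shrinks with the
logarithm of the horizon. The inverse moment bound inside
Lemma~\ref{lem:round} is classical. Integrating the generating function is the
method of Chao and Strawderman~\cite{CS}, and the comparison with a binomial
variable is a case of a theorem of Hoeffding~\cite{Hoeffding}. Our
contribution is to see that this bound removes the need for any coupling or
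concentration argument.

\paragraph{Imitation under shared noise}
It is known that shared noise can defeat imitation. Mertikopoulos and
Viossat~\cite{MV} show that dominated strategies can survive in a
continuous-time, infinite-population version of the present dynamics.
Proposition~\ref{prop:counter} is a finite analogue, and its potential
$\sqrt{p(1-p)}$ parallels their use of $\log(p(1-p))$. Criteria based on the
expected logarithmic growth rate, as in Corollary~\ref{cor:exact}, are
standard in population genetics~\cite{Gillespie,CHV}. See~\cite{DS} for
asymptotic fixation formulas in finite populations.

\section{Technical Overview}
\label{sec:overview}

\paragraph{Notation and Other Preliminaries}
Logarithms are natural, and $1/0=\infty$. Let $\calF_t$ be the history up to
and including the action choices of round $t$, before $\g^t$ is drawn. We
write $\E_t$ for expectation given both $\calF_t$ and $\g^t$. Thus $\E_t$
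averages over the agents' randomness only, while $\E[\,\cdot\mid\calF_t]$ also
averages over the current rewards.

\subsection{The Adoption Protocol}

\begin{protocol}[\adopt{}, from~\cite{LA}]
  Fix $0<\beta\le1/\sigma$. An agent whose sampled partner played $k$ in round
  $t$ moves to $k$ with probability $\beta g^t_k$, independently of the other
  agents. Otherwise it repeats its own action.
\end{protocol}

An action that nobody plays never returns, so consensus is permanent. We
follow the number of agents on action $1$ and the shifted odds against it:
\[
  X_t:=np^t_1,\qquad Y_t:=\frac{n-X_t}{X_t+1}=\frac{n+1}{X_t+1}-1 .
\]
The next lemma holds for arbitrary rewards. Its formula for the mean also
appears in~\cite{LA}.

\begin{restatable}{lemma}{lemround}
  \label{lem:round}
  Let $\widehat p:=p^t_1\big(1+\beta(g^t_1-\langle\p^t,\g^t\rangle)\big)$.
  Then $\E_t[p^{t+1}_1]=\widehat p$, and
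  \[
    \E_t\Big[\frac1{X_{t+1}+1}\Big]\le\frac1{(n+1)\widehat p}\,,
    \qquad\text{that is,}\qquad
    \E_t[Y_{t+1}]\le\frac{1-\widehat p}{\widehat p}\,.
  \]
\end{restatable}

\subsection{Analysis Framework: Contraction of the Odds}

For stationary rewards and $\theta\in(0,1]$, define
\[
  \rho(\theta):=\max_{j\ne1}\;
  \E\Big[\big(1+\beta(g_1-g_j)\big)^{-\theta}\Big],
\]
where $\g$ has the law of one round's rewards. A reader interested only in
$(\star)$ can set $\theta=1$ throughout. Smaller exponents serve to handle
larger step sizes.

\begin{restatable}{lemma}{lemcontract}
  \label{lem:contract}
  If $\rho(\theta)<\infty$ and $X_t\ge1$, then
  $\E[Y_{t+1}^\theta\mid\calF_t]\le(1+1/X_t)\,\rho(\theta)\,Y_t^\theta$.
\end{restatable}

When $\rho(\theta)<1$, the odds therefore contract unless very few agents play
action $1$. That exception is unlikely, because it requires the odds to become
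very large.

\begin{restatable}{theorem}{thmgeneral}
  \label{thm:general}
  Run \adopt{} on stationary rewards. Suppose that $\rho(\theta)\le1-2\gamma$
  for some $\theta\in(0,1]$ and $\gamma\in(0,1/2)$, and put
  \[
    t_*:=\Big\lceil\frac{2\log n}{\gamma}\Big\rceil,\qquad
    \varepsilon:=4\Big(\frac{m}{\gamma n}\Big)^{\theta}.
  \]
  With probability at least $1-\varepsilon$, the consensus time is at most
  $t_*$, and $\Rbar(T)\le t_*$ for all $T$.
\end{restatable}

\subsection{Main Result: Regret and Consensus}

A small step size guarantees $\rho(1)<1$ for every reward law, which gives our
main theorem.

\begin{restatable}{theorem}{thmmain}
  \label{thm:main}
  Run \adopt{} on stationary rewards with $\beta\le\Delta/(8\sigma)$. With
  probability at least $1-16m/(\beta\Delta n)$, the consensus time and
  $\sup_T\Rbar(T)$ are both at most $\lceil8\log n/(\beta\Delta)\rceil$.

  In particular, let $\beta=1/(\sigma\log n)$, $m\le\sqrt n/\log n$, and
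  $n\ge e^{8/\Delta}$. Then both quantities are $O(\log^2n)$ with probability
  $1-O(1/\sqrt n)$, and so $(\star)$ holds.
\end{restatable}

\begin{remark}
  \label{rem:reading}
  The proof in~\cite{LA} bounds the expected regret of the first
  $2\sqrt n\log n$ rounds, and treats later rounds conditionally on consensus.
  Theorem~\ref{thm:main} gives this version as well. Since $\Rbar(T)\le T$
  always, it yields $R(T)=O(\log^2n+T/\sqrt n)$, which is $O(\log^2n)$ for
  $T\le2\sqrt n\log n$. Given consensus, the later rounds contribute zero.
\end{remark}

\subsection{Limits on the Step Size}

The following proposition refutes both theorems of~\cite[Section 2.3]{LA} for
the step size stated there.

\begin{restatable}{proposition}{propcounter}
  \label{prop:counter}
  Let $m=2$, and suppose $0<\Delta\le\beta\,\E[(g_1-g_2)^2]/18$. For every
  even $n$, \adopt{} satisfies $\E[p^t_1]\le3/4$ for all $t$, and action $1$
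  dies out with probability at least $1/4$. Moreover $R(T)\ge\Delta T/4$, and
  $\E[\Rbar(T)\mid\calA]\ge\Delta T/8$ for every event $\calA$ of probability
  at least $7/8$.
\end{restatable}

Independent Bernoulli rewards with $\mu_2=1/2$ have $\E[(g_1-g_2)^2]=1/2$. So
the proposition applies whenever $\Delta\le\beta/36$, for example to $\sigma=1$,
$\beta=1/4$ and $\mu_1=0.505$.

One can see where the argument of~\cite{LA} breaks in the growth lemma of its
Section~7.1. The fraction $p^{t+1}_1$ is concentrated around
$\E_t[p^{t+1}_1]$, but the lemma uses concentration around
$\E[p^{t+1}_1\mid\calF_t]$. As the rewards are shared, a large population does
not average them out. In the example, $\g^0=(0,1)$ with probability about
$1/4$, and then $p_1$ falls from $1/2$ to about $7/16$.

For two actions, the exponent in Theorem~\ref{thm:general} has a converse.

\begin{restatable}{proposition}{propsharp}
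  \label{prop:sharp}
  Let $m=2$, and fix $\beta$, the reward law, and $\theta\in(0,1]$. If
  $\rho(\theta)>1$, then action $1$ dies out with probability
  $\Omega(n^{-\theta})$.
\end{restatable}

\begin{restatable}{corollary}{corexact}
  \label{cor:exact}
  Let $m=2$, and fix $\beta$ and the reward law. Then \adopt{} meets the
  regret guarantee in $(\star)$ if and only if $\rho(\theta)<1$ for some
  $\theta\in(0,1]$. When $\beta\sigma<1$, this is equivalent to
  $\E\log(1+\beta(g_1-g_2))>0$.
\end{restatable}

\subsection{Adversarial Rewards}

In the adversarial setting, the law of $\g^t\in[0,\sigma]^m$ may depend on
$\calF_t$, subject to $\E[g^t_j\mid\calF_t]\le1$ for all $j$. The next theorem
contains the bound of~\cite[Section 2.4]{LA}, which assumes
$T\le(0.5-\epsilon)\log_5n$ and $m=o(\log^{1.5}n)$.

\begin{restatable}{theorem}{thmadv}
  \label{thm:adv}
  Let $1\le T\le\log_4(n/m)$, and run \adopt{} on adversarial rewards with
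  $\beta=\min\big(\sqrt{(\log m)/T},\,1/\sigma\big)$. Then
  $R(T)=O(\sigma\sqrt{T\log m})$.
\end{restatable}

The cap $1/\sigma$ only ensures that the protocol is defined.

\section{Discussion and Open Problems}
\label{sec:discussion}

The guarantees in $(\star)$ come down to one contraction inequality, which
holds once the step size is small relative to the gap. We leave two questions
open.
\begin{itemize}[leftmargin=1.5em]
\item For $m>2$, the condition $\rho(\theta)<1$ asks the best action to beat
  each rival separately. It could also win after its strongest rival has been
  displaced by a third action. What is the exact criterion?
\item Lemma~\ref{lem:round} only needs the agents to update independently, but
  the formula for $\widehat p$ is special to the complete graph. Is there a
  similarly simple potential on expanders?
\end{itemize}

\section{Proof of the Regret and Consensus Bounds}
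\label{sec:proof}

\subsection{One Round of the Protocol}

\lemround*

\begin{proof}
  Drop the superscript $t$, and put $p:=p_1$. Given $\calF_t$ and $\g$, the
  agents choose independently. Agent $u$ next plays action $1$ with
  probability $\pi_u=1-\beta\sum_{j\ne1}p_jg_j$ if it plays action $1$ now,
  and with probability $\pi_u=\beta pg_1$ otherwise. The average of the
  $\pi_u$ is
  \[
    p\big(1-\beta\langle\p,\g\rangle+\beta pg_1\big)+(1-p)\beta pg_1
    =\widehat p .
  \]
  By the identity $1/(x+1)=\int_0^1(1-s)^x\,ds$ and the AM--GM inequality,
  \[
    \E_t\Big[\frac1{X_{t+1}+1}\Big]
    =\int_0^1\prod_{u=1}^n(1-\pi_us)\,ds
    \le\int_0^1(1-\widehat p\,s)^n\,ds
    \le\frac1{(n+1)\widehat p}\,.\qedhere
  \]
\end{proof}

\lemcontract*

\begin{proof}
  If $X_t=n$, both sides vanish. Otherwise $p:=p^t_1$ lies in $(0,1)$. For
  $j\ne1$ put $w_j:=p^t_j/(1-p)$ and $Z_j:=\beta(g^t_1-g^t_j)$. The weights
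  $w_j$ sum to one, and $Z_j>-1$ almost surely because $\rho(\theta)<\infty$.
  With $Z:=\sum_{j\ne1}w_jZ_j$ we have $\widehat p=p+p(1-p)Z$, so
  Lemma~\ref{lem:round} gives
  \[
    \E_t[Y_{t+1}]
    \le\frac{1-p}{p}\cdot\frac{1-pZ}{1+(1-p)Z}
    \le\frac{1-p}{p}\cdot\frac1{1+Z}
    =\Big(1+\frac1{X_t}\Big)\frac{Y_t}{1+Z}\,.
  \]
  The second inequality holds because $(1-pZ)(1+Z)=1+(1-p)Z-pZ^2$. Since
  $y^\theta$ is concave and $(1+z)^{-\theta}$ is convex, it follows that
  \[
    \E_t[Y_{t+1}^\theta]
    \le\Big(1+\frac1{X_t}\Big)Y_t^\theta\sum_{j\ne1}w_j(1+Z_j)^{-\theta}.
  \]
  Now average over $\g^t$, which is independent of $\calF_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\thmgeneral*

\begin{proof}
  We may assume $\varepsilon<1$, so that $\gamma n>m\ge2$. Let $\tau$ be the
  first round with $X_\tau<1/\gamma$, or $\infty$ if there is none. Before
  $\tau$, the factor in Lemma~\ref{lem:contract} is at most
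  $(1+\gamma)(1-2\gamma)\le e^{-\gamma}$. As $Y_0\le m$, induction on $t$
  gives
  \[
    \E\big[Y_{\min(t,\tau)}^\theta\big]\le m^\theta
    \qquad\text{and}\qquad
    \E\big[Y_t^\theta\,\ind\{\tau>t\}\big]\le m^\theta e^{-\gamma t}.
  \]
  If $\tau<\infty$, then $Y_\tau\ge(\gamma n-1)/(1+\gamma)\ge\gamma n/3$. If
  $X_t<n$, then $Y_t\ge1/n$. Applying Markov's inequality to the two bounds at
  $t=t_*$, we get
  \[
    \Pr[X_{t_*}<n]
    \le\Pr[\tau\le t_*]+\Pr[\tau>t_*,\;X_{t_*}<n]
    \le\Big(\frac{3m}{\gamma n}\Big)^\theta+\frac{(mn)^\theta}{n^2}
    \le\varepsilon .
  \]
  If $X_{t_*}=n$, then $X_t=n$ for all $t\ge t_*$. These rounds add nothing to
  $\Rbar(T)$, and each earlier round adds at most $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\thmmain*

\begin{proof}
  For $j\ne1$, the variable $Z_j=\beta(g_1-g_j)$ satisfies $|Z_j|\le1/8$,
  $\E[Z_j]\ge\beta\Delta$, and
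  $\E[Z_j^2]\le\beta^2\sigma\,\E[g_1+g_j]\le2\beta^2\sigma$. Since
  $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$,
  \[
    \rho(1)\le1-\beta\Delta+4\beta^2\sigma\le1-\beta\Delta/2 .
  \]
  Theorem~\ref{thm:general} with $\theta=1$ and $\gamma=\beta\Delta/4$ gives
  the first claim.

  For the second, $n\ge e^{8/\Delta}$ ensures that
  $1/(\sigma\log n)\le\Delta/(8\sigma)$. The bound becomes
  $\lceil8\sigma\log^2n/\Delta\rceil$, and it fails with probability at most
  $16\sigma m\log n/(\Delta n)\le16\sigma/(\Delta\sqrt n)$.
\end{proof}

\section{Details on Limits on the Step Size}
\label{sec:lower}

In this section $m=2$. Within a round we write $p:=p^t_1$ and
$Z:=\beta(g^t_1-g^t_2)\in[-1,1]$, so that $\E[Z]=\beta\Delta$ and
\begin{equation}
  \label{eq:mean}
  \E_t[p^{t+1}_1]=\widehat p=p+p(1-p)Z .
\end{equation}

\subsection{The Counterexample}

\propcounter*

\begin{proof}
  Let $H_t:=\sqrt{p^t_1(1-p^t_1)}$. Put $a:=1+(1-p)Z$ and $b:=1-pZ$, both
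  nonnegative. By~\eqref{eq:mean} and concavity,
  $\E_t[H_{t+1}]\le\sqrt{\widehat p(1-\widehat p)}=H_t\sqrt{ab}$. Since
  $a-b=Z$ and $(\sqrt a+\sqrt b)^2\le2(a+b)\le6$,
  \[
    \sqrt{ab}=\frac{a+b}2-\frac{(\sqrt a-\sqrt b)^2}2
    \le1+\frac{(1-2p)Z}2-\frac{Z^2}{12}\,.
  \]
  The hypothesis says that $\E[Z^2]\ge18\beta\Delta$, so the right side has
  conditional mean at most $1-\beta\Delta$ given $\calF_t$. Hence
  $\E[H_t]\le\frac12(1-\beta\Delta)^t$. Using~\eqref{eq:mean} and
  $H_s\le1/2$, we find
  \[
    \E[p^t_1]=\frac12+\beta\Delta\sum_{s<t}\E[H_s^2]
    \le\frac12+\frac{\beta\Delta}4\sum_{s\ge0}(1-\beta\Delta)^s=\frac34\,.
  \]
  In particular $\Pr[X_t=n]\le3/4$. Also $\Pr[0<X_t<n]\le n\,\E[H_t]\to0$, so
  action $1$ dies out with probability at least $1/4$. The regret bounds
  follow from $\Rbar(T)=\Delta\sum_{t=1}^T(1-p^t_1)$, since
  $\E[1-p^t_1]\ge1/4$ and $\E[(1-p^t_1)\ind_{\calA}]\ge1/4-1/8$.
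\end{proof}

\begin{remark}
  This proof uses the protocol only through~\eqref{eq:mean}. Suppose instead
  that an agent with reward $x$ copies a partner with reward $y$ with some
  fixed probability $c(x,y)$. This covers all the adoption and comparison
  protocols of~\cite{LA}. On Bernoulli rewards, \eqref{eq:mean} holds with
  $\beta$ replaced by $c(0,1)-c(1,0)$. If this number is positive, the
  proposition applies for a small enough gap. If not, then $\E[p^t_1]\le1/2$.
  So no such rule satisfies $(\star)$ on all instances unless it depends
  on~$n$.
\end{remark}

\subsection{The Exact Condition for Two Actions}

\propsharp*

\begin{proof}
  Since $\rho(\theta)>1$, there is $z>0$ with $q:=\Pr[Z\le-z]>0$. By monotone
  convergence, there is $\delta\in(0,1/2)$ with
  $\E[(1+Z+2\delta)^{-\theta}]\ge1$. Put $\eta:=2^{-1-1/\theta}\delta$, and
  let $n$ be large. We bring the Markov chain $X_t$ to zero in three steps.

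  \emph{From $n/2$ to at most $\eta n$.} With probability $q^k$, each of the
  first $k:=\lceil2/(z\eta)\rceil$ rounds has $Z\le-z$. In such a round, if
  $\eta<p\le1/2$, then $\widehat p\le p-z\eta/2$. Given the rewards,
  $p^{t+1}_1$ has conditional variance at most $1/n$. So by Chebyshev's
  inequality, $p$ drops by at least $z\eta/4$ with probability $1-O(1/n)$.
  Thus the chain reaches $[0,\eta n]$ with probability $\Omega(1)$.

  \emph{From at most $\eta n$ to below $1/\delta$.} If
  $1/\delta\le X_t\le\delta n$, then $\lambda:=(1-p)X_t/(X_t+1)$ lies in
  $[1-2\delta,1]$, and
  \[
    \E_t[X_{t+1}+1]=(X_t+1)(1+\lambda Z)\le(X_t+1)(1+Z+2\delta).
  \]
  By convexity, $(X_t+1)^{-\theta}$ is a bounded submartingale until $X_t$
  leaves $[1/\delta,\delta n]$. It leaves almost surely, since it can jump to
  $0$ from each of these states. From a start in $[1/\delta,\eta n]$, optional
  stopping shows that it leaves downwards with probability at least
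  $(2\eta n)^{-\theta}-(\delta n)^{-\theta}=(\delta n)^{-\theta}$.

  \emph{From $x<1/\delta$ to $0$.} With probability $q$ we have $Z\le-z$, and
  hence $\beta g_2\ge z$. Then all agents next play action $2$ with
  probability
  \[
    \big((1-p)\beta g_2\big)^x(1-p\beta g_1)^{n-x}
    \ge(z/2)^x(1-p)^n\ge(z/8)^{1/\delta},
  \]
  where we used $1-p\ge4^{-p}$ for $p=x/n\le1/2$.

  The strong Markov property combines the three bounds.
\end{proof}

\corexact*

\begin{proof}
  Sufficiency is Theorem~\ref{thm:general}. For necessity, suppose that
  $\rho\ge1$ on $(0,1]$. Then $Z$ is not constant, because $\E[Z]>0$. So for
  each $\theta\in(0,1]$, either $\rho(\theta)=\infty$, or
  $\rho(\theta)>\rho(\theta/2)^2\ge1$ by the strict Jensen inequality. By
  Proposition~\ref{prop:sharp}, action $1$ dies out with probability
  $n^{-o(1)}$, and on that event $\Rbar(T)$ grows linearly in $T$.

  If $\beta\sigma<1$, then $\log(1+Z)$ is bounded. In that case $\rho$ is
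  smooth and convex on $[0,1]$, with $\rho(0)=1$ and
  $\rho'(0)=-\E\log(1+Z)$. This gives the last claim.
\end{proof}

\section{Details on Adversarial Rewards}
\label{sec:adv}

We combine Lemma~\ref{lem:round} with the usual logarithmic potential for
multiplicative weights~\cite{AHK}.

\thmadv*

\begin{proof}
  If $\beta\sigma>1/2$, then $R(T)\le T\le2\sigma\sqrt{T\log m}$. So assume
  $\beta\sigma\le1/2$, in which case $\beta=\sqrt{(\log m)/T}$. Relabel the
  actions so that action $1$ attains the maximum in $R(T)$. Put
  $W_t:=1/(X_t+1)$ and $D_t:=\beta(g^t_1-\langle\p^t,\g^t\rangle)$. Then
  $|D_t|\le1/2$ and $\E[D_t^2]\le2\beta^2\sigma$. We claim that
  \[
    \E_t[W_{t+1}]\le W_t\,\frac{1+2W_t}{1+D_t}
    \qquad\text{and}\qquad
    \E_t[W_{t+1}]\le4W_t .
  \]
  For $X_t\ge1$, both follow from the bound
  $\E_t[W_{t+1}]\le1/(X_t(1+D_t))$ of Lemma~\ref{lem:round}. For $X_t=0$, both
  hold because $W_{t+1}=W_t=1$.

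  The second inequality gives $\E[W_t]\le4^tm/n\le4^{t-T}$. The first, with
  Jensen's inequality and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, gives
  \[
    D_t\le\log W_t-\E_t[\log W_{t+1}]+2W_t+D_t^2 .
  \]
  Take expectations and sum over $0\le t\le T$. As $W_0/W_{T+1}\le m$ and
  $\E[D_0]\ge-\beta$, we obtain
  \[
    \beta R(T)\le\beta+\log m+3+2\beta^2\sigma(T+1).
  \]
  Dividing by $\beta$ finishes the proof.
\end{proof}

\end{document}
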